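\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Error Bound for Banded\\ Matrix-Variate Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Banded coefficient matrices keep a bilinear autoregression parsimonious when the observed matrices are large. Jiang, Shen, Li and Gao estimate them by iterated least squares. Their main theorem states that the squared errors after an iteration are $O_p(\eta)$, where $\eta$ is the squared error of the estimate fed into that iteration. We prove the bound $O_p(\eta+p/T)$, for dimension $p$ and sample size $T$, from one variance calculation and one normal equation. The argument needs no exponential inequality and no analysis of the initial estimator. For the factor that is not normalized, it requires that $\eta$ be at most a small multiple of $p$, or else that the noise covariance be uniformly nonsingular. The term $p/T$ is negligible at the rate considered by those authors, and we remove it when the model is fixed. When the dimensions diverge, a counterexample shows that the printed theorem is false if read literally, and that $p/T$ is the order of the missing term.

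\medskip
\noindent{\it Key words and phrases:} Band, Error Propagation, High-dimension, Iterated Least-Squares, Matrix Time Series
\end{quotation}

\section{Introduction}

Many time series arrive as a sequence of matrices, such as indicators by country or measurements on a spatial grid. The bilinear autoregression $Y_t=AY_{t-1}B'+E_t$ of Chen et al.\ (2021) describes such data with one coefficient matrix for the rows and one for the columns. On a grid it is natural to let only neighbors interact, as Guo et al.\ (2016) did for vector series and Hsu et al.\ (2021) did for matrix series.

Jiang, Shen, Li and Gao (2024), henceforth JSLG, fit banded $A$ and $B$ by alternating least squares and let the dimensions grow. Their main result on this algorithm, Theorem 3.1 of the arXiv version, asserts that for known bandwidths and $i>1$,
\begin{equation}\label{claim}
\|\wh A^{(i)}-A\|_F^2=O_p(\eta),\qquad \|\wh B^{(i)}-B\|_F^2=O_p(\eta),\qquad\text{where }\eta=\|\wh B^{(i-1)}-B\|_F^2,
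\end{equation}
and likewise in operator norm. They support it with a separate proposition on the unrestricted least-squares estimator. High-dimensional rates for that estimator were also studied by Li and Xiao (2021). The closest later work we know is Xu et al.\ (2026), on penalized alternating least squares with separable Gaussian noise. They use a warm start, restricted strong convexity and a condition on the Hessian. They obtain a local contraction, which is more than (\ref{claim}) asks, but their setting does not contain that of JSLG.

This paper gives an elementary proof of the one-step bound. If $U$ and $V$ are banded, each entry of $UY_tV'$ involves a bounded window of $Y_t$. Sample moments of bounded size therefore control all banded pairs at once, and the rest of the argument is deterministic. Separating a uniform design inequality from a deterministic step is a familiar plan for alternating minimization (Jain et al., 2013), and the reduction to small regressions is used by Guo et al.\ (2016). We add the observation that normalization disposes of inaccurate inputs. The proofs of JSLG are in a supplement that we could not consult, so our comparison is with the ingredients named in their paper.

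Our results relate to (\ref{claim}) as follows. First, we prove it with $\eta+p_2/T$ in place of $\eta$, simultaneously for all $i>1$ and all starting values. The bound for $B$ carries a proviso, which is met whenever $\eta\to0$, as in JSLG, and also whenever the noise covariance is uniformly nonsingular. Second, we deduce (\ref{claim}) as a statement about rates, and exactly as printed for a fixed model. Third, we show that (\ref{claim}) as printed fails for diverging dimensions, so no proof can avoid the extra term.

Section 2 recalls the model and the algorithm, and Section 3 states the results. Section 4 describes the counterexample and Section 5 concludes. The appended Supplementary Material contains the proofs; Section S1 alone is the whole proof of the main theorem. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms, $\|\cdot\|$ for the Euclidean norm, and $\ip{U}{V}=\tr(U'V)$. We put $p=\max(p_1,p_2)$ and $n=p_1p_2$. The positive constants $c$ and $C$ do not depend on $T,p_1,p_2$ and may change from line to line.

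\section{Model and Methodology}

\subsection{Setting}

We observe $p_1\times p_2$ matrices $Y_0,\dots,Y_T$ from the stationary causal solution of
\begin{equation}\label{model}
Y_t=AY_{t-1}B'+E_t,\qquad A\in\cB_1,\quad B\in\cB_2 .
\end{equation}
Here $\cB_j$ is the space of $p_j\times p_j$ matrices whose entries vanish at distance greater than $k_j$ from the diagonal. As in the theorem of JSLG, $k_1$ and $k_2$ are known and fixed. Let $\Sigma$ and $\Gamma$ be the covariance matrices of $\vc(E_t)$ and $\vc(Y_t)$, so that $\Gamma\succeq\Sigma$. Put $Q_t=Y_tB'$ and $R_t=AY_t$.

The scale of $(A,B)$ is identified by prescribing $\|A\|_F$. JSLG suggest the value $1$, and we allow any value compatible with the conditions below.

\subsection{Estimation with the Banded Case}

Let $\ell(U,V)=\sum_{t=1}^T\|Y_t-UY_{t-1}V'\|_F^2$.

\medskip
\noindent{\bf Algorithm 1} (JSLG). Given $\wh B^{(0)}$, repeat the following for $i=1,2,\dots$
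\begin{enumerate}
\item[(a)] Let $\wt A^{(i)}$ minimize $\ell(\cdot,\wh B^{(i-1)})$ over $\cB_1$, and set $\wh A^{(i)}=\|A\|_F\,\wt A^{(i)}/\|\wt A^{(i)}\|_F$.
\item[(b)] Let $\wh B^{(i)}$ minimize $\ell(\wh A^{(i)},\cdot)$ over $\cB_2$.
\end{enumerate}
Ties are broken arbitrarily. If $\wt A^{(i)}=0$, then $\wh A^{(i)}$ is any element of $\cB_1$ with the prescribed norm.

JSLG start from the least-squares estimator $(\wh A_0,\wh B_0)$ of Chen et al.\ (2021), which minimizes $\ell$ over all pairs, with $\|\wh A_0\|_F=\|A\|_F$. The common sign of a pair is not identified, so we measure errors with the sign for which $\ip{\wh A_0}{A}\ge0$.

\section{Theoretical Properties}

\subsection{Regular Conditions}

We keep the labels of JSLG. Their A7 concerns only the Lasso and is omitted.
\begin{itemize}
\item[A1.] The $\alpha$-mixing coefficients of $\{Y_t\}$ satisfy $\alpha(k)\le\exp(-ck^{\gamma_1})$, and each entry $y$ of $Y_t$ satisfies $\Pp(|y|>s)\le\exp(1-s^{\gamma_2})$, for some $\gamma_1,\gamma_2>0$.
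\item[A2.] The $E_t$ are i.i.d.\ with mean zero. (a) Their average variances over the columns have a common limit, and so do those over the rows. (b) Their entries satisfy a tail bound as in A1.
\item[A3.] The spectral radii satisfy $\rho(A)\rho(B)<1$.
\item[A4.] The eigenvalues of $p_2^{-1}\E Q_tQ_t'$ and $p_1^{-1}\E R_t'R_t$ lie in a fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. The same then holds for their principal submatrices and Schur complements.
\item[A5.] In each row of $A$, an entry at distance $k_1$ from the diagonal has square greater than $k_1T_2^{-1}\log(p_1\vee T_2)\log\log T_2$, where $T_2=p_2T$. The symmetric condition holds for $B$.
\item[A6.] The entries of $A$ and $B$ are uniformly bounded, and $\|A^k\|_2,\|B^k\|_2\le\delta^k$ for all $k\ge2$ and a fixed $\delta<1$.
\item[A8.] The singular values of $p_2^{-1}\E(R_t\otimes Q_t)$ lie in $[\lambda_1,\lambda_2]$.
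\end{itemize}
JSLG require a nonsingular $\Sigma$ for their initial estimator. Where indicated, we use the uniform version:
\begin{itemize}
\item[A9.] $\lambda_{\min}(\Sigma)\ge\sigma$ for a fixed $\sigma>0$.
\end{itemize}

\begin{remark}\label{rem:cond}
(i) JSLG write A8 with $\lambda_{\min}$ and $\lambda_{\max}$, but the matrix is $p_1^2\times p_2^2$, so we read these as singular values. Our positive results use A8 only to get $p_1\le Cp_2$, and so they also hold with eigenvalues, which require $p_1=p_2$. That reading forces $p$ to be bounded, because the $p^2$ eigenvalues sum to $p^{-1}\E(\tr R_t\,\tr Q_t)=O(p)$.

(ii) We show in Section S1 that the conditions imply $p_1\asymp p_2$, $\|A\|_F^2\asymp p_1$ and $\|B\|_F^2\asymp p_2$. Thus the choice $\|A\|_F=1$ is also possible only in bounded dimensions.
\end{remark}

\subsection{Asymptotic properties}

We begin with the initial estimator. The rate below is that of Proposition 1 of JSLG. We derive it from A9, whereas they assume that $A$, $B$ and $\Sigma$ are nonsingular and that a population Hessian is bounded below. The main theorem does not use this result.

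\begin{proposition}\label{prop}
Assume A1--A4, A6, A8 and A9. If $pp_1p_2/T\to0$, then
\[\|\wh A_0-A\|_F^2+\|\wh B_0-B\|_F^2=O_p(pp_1p_2/T).\]
\end{proposition}

\begin{theorem}\label{main}
Assume A1--A4, A6 and A8, and let $p_1p_2/T\to0$. There are constants $c_0,C>0$ and a random variable $\nu\ge0$ with $\E\nu\le Cp_2/T$ such that, with probability tending to one, the following hold for every $\wh B^{(0)}$ and every $i>1$, where $\eta=\|\wh B^{(i-1)}-B\|_F^2$.
\begin{enumerate}
\item[(a)] $\|\wh A^{(i)}-A\|_2^2\le\|\wh A^{(i)}-A\|_F^2\le C(\eta+\nu)$.
\item[(b)] $\|\wh B^{(i)}-B\|_2^2\le\|\wh B^{(i)}-B\|_F^2\le C(\eta+\nu)$, provided that $\eta\le c_0p_2$ or that A9 holds.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) The proof does not use A2(a), A5, the decay of powers in A6, the upper bound in A4 or the lower bound in A8. From A1 and A2(b) it needs only bounded eighth moments and $\sum_k\alpha(k)^{1/2}\le C$.

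(ii) JSLG fix the sign by requiring a positive trace. The theorem holds for that rule too if $\tr A\ge cp_1$. Indeed, the sign of $\wt A^{(i)}$ is then changed only when $\|\wt A^{(i)}-A\|_F^2\ge c^2p_1$, while $\|\wh A^{(i)}-A\|_F^2\le Cp_1$ always.
\end{remark}

By their Remark 3.2(ii), JSLG work with $pp_1p_2/T\to0$ and with an initial squared error of that order. In this setting the proviso in (b) is automatic and $\nu$ is negligible against the initial rate, so (\ref{claim}) holds as a statement about rates.

\begin{corollary}\label{cor}
Assume A1--A4, A6 and A8, and let $pp_1p_2/T\to0$. If $\|\wh B^{(0)}-B\|_F^2=O_p(pp_1p_2/T)$, then for every fixed $i\ge1$,
\[\|\wh A^{(i)}-A\|_F^2+\|\wh B^{(i)}-B\|_F^2=O_p(pp_1p_2/T).\]
\end{corollary}

It remains to decide whether $\nu$ can be dropped when $\eta$ denotes the realized error, as it does in (\ref{claim}).

\begin{theorem}\label{sharp}
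Let $\wh B^{(0)}=\wh B_0$ and fix $i>1$.
\begin{enumerate}
\item[(a)] Suppose that the model does not depend on $T$, satisfies the conditions of Theorem \ref{main}, and has nonsingular $\Sigma$. Then $1/T=O_p(\eta)$, and (\ref{claim}) holds in both norms.
\item[(b)] There is a sequence of Gaussian models with $p_1,p_2\to\infty$ and $p^3/T\to0$, satisfying A1--A6, A8, A9 and the hypotheses of Proposition 1 of JSLG, for which
\[T\eta=O_p(1),\qquad \frac{T}{p_2}\|\wh A^{(i)}-A\|_F^2\ \xrightarrow{d}\ g_0^2+\tfrac49g_1^2,\]
where $g_0,g_1$ are independent $N(0,1)$ variables. Hence (\ref{claim}) fails, and the order $p_2/T$ in Theorem \ref{main}(a) cannot be lowered.
\end{enumerate}
\end{theorem}

\section{An Example}\label{sec:ex}

Let $q\ge4$ be a power of $2$, and take $p_1=2q$, $p_2=q$ and $k_1=k_2=1$. Put $u=(1,1)'/\sqrt2$ and $v=(1,-1)'/\sqrt2$. Let $M$ be the $q\times q$ Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $M'M=qI_q$. Define
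\begin{equation}\label{ex}
A=I_q\otimes vu',\qquad B=\tfrac12I_{q/2}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P=M\otimes u,\qquad E_t=\zeta_tP+Z_t,
\end{equation}
where the scalars $\zeta_t$ and the entries of the matrices $Z_t$ are independent $N(0,1)$ variables. Direct multiplication gives
\begin{equation}\label{exid}
A^2=0,\qquad A'P=0,\qquad MBM'=\tfrac q2D,\quad\text{where }D=\operatorname{diag}(1,-1,\dots,1,-1).
\end{equation}

The idea is that the sample autocorrelations of the common factor $\zeta_t$ are of order $T^{-1/2}$, however large $q$ is. The last identity lets a tridiagonal perturbation of $A$ fit them, and $A'P=0$ keeps that perturbation from reaching the estimate of $B$. Section S3 proves this, and then perturbs $A$ to make it nonsingular.

\section{Conclusion}

The one-step bound for banded iterated least squares follows from sample moments over bounded windows and the normal equation. It contains a sampling term of order $p_2/T$, which can be dropped for a fixed model but not in general. Our counterexample concerns the Frobenius bound for $A$; we have not settled whether the other bounds need this term. Nor have we removed the proviso in Theorem \ref{main}(b) under A1--A6 and A8 alone. The results of JSLG on bandwidth selection and on the Lasso are not treated here.

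\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S1. Proof of Theorem \ref{main}}

For a $p_j\times p_j$ matrix $U$, put $|U|=p_j^{-1/2}\|U\|_F$. Since $A$ and $B$ are banded with bounded entries, $|A|,|B|\le C$. On sequences of $T$ matrices of size $p_1\times p_2$, use the inner product $\ip{X}{W}_T=(nT)^{-1}\sum_t\ip{X_t}{W_t}$ and its norm $\|\cdot\|_T$. Define the bilinear map
\[[U,V]=(UY_{t-1}V')_{t=1}^T .\]
The model then reads $Y=[A,B]+E$.

\begin{lemma}\label{l1}
There are constants $c_1,c_2>0$ and a random variable $\xi\ge0$ with $\E\xi^2\le C/T$ such that, with probability tending to one, for all $U\in\cB_1$ and $V\in\cB_2$,
\begin{align}
\|[U,V]\|_T&\le c_2|U||V|, & \ip{E}{[U,V]}_T&\le\xi|U||V|,\label{up}\\
\|[U,B]\|_T&\ge2c_1|U|, & \|[A,V]\|_T&\ge2c_1|V|.\label{low}
\end{align}
Under A9 we also have $\|[U,V]\|_T\ge c_1|U||V|$.
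\end{lemma}

\begin{proof}
For a position $s=(j,l)$, let $x_{s,t}$ list the entries $(j',l')$ of $Y_{t-1}$ with $|j-j'|\le k_1$ and $|l-l'|\le k_2$. This vector has bounded length. Entry $s$ of $UY_{t-1}V'$ is $w_s'x_{s,t}$, where $w_s=(u_{jj'}v_{ll'})_{j',l'}$, and $n^{-1}\sum_s\|w_s\|^2=|U|^2|V|^2$. Put $G_s=T^{-1}\sum_tx_{s,t}x_{s,t}'$ and $f_s=T^{-1}\sum_te_{s,t}x_{s,t}$, where $e_{s,t}$ is entry $s$ of $E_t$. Then
\[\|[U,V]\|_T^2=\frac1n\sum_sw_s'G_sw_s,\qquad \ip{E}{[U,V]}_T=\frac1n\sum_sw_s'f_s .\]

The terms of $f_s$ are martingale differences, so $\E\|f_s\|^2\le C/T$. The Cauchy--Schwarz inequality gives the second bound in (\ref{up}) with $\xi^2=n^{-1}\sum_s\|f_s\|^2$.

Davydov's (1968) inequality states that functions $X$ of $Y_t$ and $W$ of $Y_{t+k}$ satisfy $|\mathrm{Cov}(X,W)|\le C\alpha(k)^{1/2}(\E X^4\,\E W^4)^{1/4}$. With A1 it gives $\E\|G_s-\E G_s\|_F^2\le C/T$. Hence $\varepsilon=\max_s\|G_s-\E G_s\|_F$ has $\E\varepsilon^2\le Cn/T\to0$, and for all banded $U$ and $V$,
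\[\big|\,\|[U,V]\|_T^2-\E\|[U,V]\|_T^2\,\big|\le\varepsilon|U|^2|V|^2 .\]
It therefore suffices to check the remaining bounds in mean square. The upper bound holds because $\|\E G_s\|_2\le C$. By A4, $\E\|[U,B]\|_T^2\ge\lambda_1|U|^2$ and $\E\|[A,V]\|_T^2\ge\lambda_1|V|^2$. Under A9, $\E G_s\succeq\sigma I$, because it is a principal submatrix of $\Gamma$.
\end{proof}

\begin{lemma}\label{l2}
Let $V$ be any $p_2\times p_2$ matrix, and let $\mu>0$ and $\tau\ge0$ satisfy $\|[U,V]\|_T\ge\mu|U|$ and $\ip{E}{[U,V]}_T\le\tau|U|$ for all $U\in\cB_1$. Then the minimizer $\wt A$ of $\ell(\cdot,V)$ over $\cB_1$ satisfies
\[|\wt A-A|\le\mu^{-1}\|[A,V-B]\|_T+\mu^{-2}\tau .\]
The same holds with the roles of the two factors exchanged.
\end{lemma}

\begin{proof}
Put $\Delta=\wt A-A$. The residual $E-[A,V-B]-[\Delta,V]$ is orthogonal to $[\Delta,V]$, so
\[\|[\Delta,V]\|_T^2=\ip{E-[A,V-B]}{[\Delta,V]}_T\le\big(\tau/\mu+\|[A,V-B]\|_T\big)\|[\Delta,V]\|_T .\]
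Now use $\mu|\Delta|\le\|[\Delta,V]\|_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Work on the event of Lemma \ref{l1}, and put $r=c_1/c_2$. Comparing (\ref{up}) with (\ref{low}) gives $|A|,|B|\ge2r$. Since $i>1$, the matrix $V=\wh B^{(i-1)}$ is banded. Let $d=|V-B|$, so that $\eta=p_2d^2$.

\emph{Step (a).} If $d\le r$, then for all $U\in\cB_1$,
\begin{equation}\label{tri}
\|[U,V]\|_T\ge\|[U,B]\|_T-\|[U,V-B]\|_T\ge c_1|U| .
\end{equation}
Lemma \ref{l2} with $\tau=\xi|V|$, together with (\ref{up}), gives $|\wt A^{(i)}-A|\le C(d+\xi)$. Normalization at most doubles this error, since it moves $\wt A^{(i)}$ to a nearest point of a sphere containing $A$. If $d>r$, then simply $|\wh A^{(i)}-A|\le2|A|\le2|A|d/r$. In both cases
\begin{equation}\label{Abd}
|\wh A^{(i)}-A|\le C_1(d+\xi).
\end{equation}

\emph{Step (b).} Let $c_0=(r/2C_1)^2$. With probability tending to one, $\xi^2\le c_0$. If also $d^2\le c_0$, then $|\wh A^{(i)}-A|\le r$, and as in (\ref{tri}) we get $\|[\wh A^{(i)},W]\|_T\ge c_1|W|$ for all $W\in\cB_2$. Under A9 this holds for every $d$, with $c_1|A|\ge2c_1r$ in place of $c_1$. In either case Lemma \ref{l2}, with the factors exchanged, gives
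\begin{equation}\label{Bbd}
|\wh B^{(i)}-B|\le C\big(|\wh A^{(i)}-A|+\xi\big)\le C(d+\xi).
\end{equation}

Put $\nu=p_2\xi^2$. Squaring (\ref{Abd}) and (\ref{Bbd}) proves the theorem once we know that $p_1\le Cp_2$. For this, use the identity
\begin{equation}\label{kron}
\E\ip{UY_tB'}{AY_tW'}=\vc(U')'\,\E(R_t\otimes Q_t)\vc(W)
\end{equation}
at $(U,W)=(A,B)$. By A4 the left side is at least $\lambda_1n|A|^2$. By A8 the right side is at most $\lambda_2p_2\sqrt n\,|A||B|$. Hence $\sqrt n\le Cp_2$, that is, $p_1\le Cp_2$.
\end{proof}

To complete Remark \ref{rem:cond}(ii), note that A4 and the Cauchy--Schwarz inequality bound (\ref{kron}) by $\lambda_2\sqrt n\|U\|_F\|W\|_F$. The lower bound in A8 then gives $p_2\le Cp_1$.

\subsection*{S2. Proofs of Proposition \ref{prop} and Corollary \ref{cor}}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $y_t=\vc(Y_t)$ and $\wh\Gamma=T^{-1}\sum_{t=0}^{T-1}y_ty_t'$, and let $\E_{t-1}$ denote expectation given the past. We use the matrix Chernoff bound for adapted sequences (Tropp, 2011). If the $X_t$ are adapted positive semidefinite $n\times n$ matrices with $\|X_t\|_2\le K$, then for $\mu>0$,
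\[\Pp\Big\{\lambda_{\min}\Big(\sum X_t\Big)\le\mu/2,\ \ \lambda_{\min}\Big(\sum\E_{t-1}X_t\Big)\ge\mu\Big\}\le ne^{-\mu/(8K)} .\]
Take $X_t=y_ty_t'1\{\|y_t\|_\infty\le T^{1/9}\}$. Since $n^{3/2}\le pn=o(T)$, we may take $K=T^{8/9}$. We have $\E_{t-1}y_ty_t'\succeq\sigma I$, and by A1 the truncation removes a total expected trace of $T\,\E(\|y_0\|^21\{\|y_0\|_\infty>T^{1/9}\})=o(1)$. The choice $\mu=\sigma T/2$ thus gives $\lambda_{\min}(\wh\Gamma)\ge\sigma/4$ with probability tending to one.

Let $\Delta=\wh B_0\otimes\wh A_0-B\otimes A$. On this event, $\ell(\wh A_0,\wh B_0)\le\ell(A,B)$ gives
\[\tfrac\sigma4\|\Delta\|_F^2\le\tr(\Delta\wh\Gamma\Delta')\le2\|\Delta\|_F\Big\|T^{-1}\sum_t\vc(E_t)y_{t-1}'\Big\|_F .\]
The last norm has second moment at most $Cn^2/T$, so $\|\Delta\|_F^2=O_p(n^2/T)$.

Let $a,b,\wh a,\wh b$ be the vectorizations of $A,B,\wh A_0,\wh B_0$. The matrix $\wh a\wh b'-ab'$ has the same entries as $\Delta$. Project its columns orthogonally to $\wh a$. Since $\|\wh a\|=\|a\|$ and $\wh a'a\ge0$, this gives $\|\wh a-a\|\|b\|\le\sqrt2\|\Delta\|_F$. The triangle inequality then gives $\|a\|\|\wh b-b\|\le3\|\Delta\|_F$. The result follows because $\|a\|^2\asymp p_1$ and $\|b\|^2\asymp p_2$.
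\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Only the first half-step is new, because $\wh B^{(0)}$ need not be banded. With probability tending to one, for all $U\in\cB_1$ and all $p_2\times p_2$ matrices $V$,
\[\|[U,V]\|_T\le C|U|\,\|V\|_F,\qquad \ip{E}{[U,V]}_T\le\bar\xi\,|U||V|,\qquad \|[A,V]\|_T\le C|V|,\]
where $\E\bar\xi^2\le Cp_2/T$. For the first two bounds, repeat the proof of Lemma \ref{l1} with windows made of whole rows. These have at most $Cp_2$ entries, and $\|G_s\|_2\le\tr G_s\le Cp_2$ when the original $\varepsilon$ is at most $1$. The third bound follows from A4, since by Davydov's inequality $(Tp_1)^{-1}\sum_tR_{t-1}'R_{t-1}$ is within $O_p(p_2/\sqrt T)=o_p(1)$ of its mean in Frobenius norm.

As $\|\wh B^{(0)}-B\|_F=o_p(1)$, inequality (\ref{tri}) holds for $V=\wh B^{(0)}$ with probability tending to one. Lemma \ref{l2} gives $|\wh A^{(1)}-A|=O_p(\sqrt{n/T})$, and the argument for (\ref{Bbd}) gives the same order for $|\wh B^{(1)}-B|$. This is the claim for $i=1$. Theorem \ref{main} and induction give the rest.
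\end{proof}

\subsection*{S3. Proof of Theorem \ref{sharp}}

We first linearize the algorithm for a fixed model as in part (a), with $\sigma=\lambda_{\min}(\Sigma)$. For the initial estimator this is the expansion behind the limit theorem of Chen et al.\ (2021). For a pair $x=(U,V)$, put $\|x\|^2=\|U\|_F^2+\|V\|_F^2$ and
\[F_x(Y)=UYB'+AYV',\qquad h(x,z)=\E\ip{F_x(Y_0)}{F_z(Y_0)},\qquad \cX=\{x:\ip UA=0\}.\]
Since $h(x,x)\ge\sigma\|B\otimes U+V\otimes A\|_F^2$, we have
\begin{equation}\label{hpos}
h(x,x)\ge\sigma\big(\|B\|_F^2\|U\|_F^2+\|A\|_F^2\|V\|_F^2\big)\quad\text{if }x\in\cX\text{ or }V=0 .
\end{equation}

Given a linear functional $S$ on pairs, let $J(x)=h(x,x)-2S(x)$, and let $(U_0,V_0)$ minimize $J$ over $\cX$. For $i\ge1$, obtain $U_i$ by minimizing $J(\cdot,V_{i-1})$ over $\cB_1$ and projecting the minimizer orthogonally to $A$. Then let $V_i$ minimize $J(U_i,\cdot)$ over $\cB_2$. By (\ref{hpos}), this defines linear maps $L_iS=(U_i,V_i)$. If $S=h(x^*,\cdot)$, then $J(x)$ equals $h(x-x^*,x-x^*)$ up to a constant. Therefore
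\begin{equation}\label{fix}
L_i\,h(x^*,\cdot)=x^*\quad\text{for all }i\ge0\text{ and all }x^*\in\cX\cap(\cB_1\times\cB_2).
\end{equation}

\begin{lemma}\label{l3}
Jointly over finitely many $i\ge1$, $\sqrt T(\wh A^{(i)}-A,\wh B^{(i)}-B)\xrightarrow{d}L_iS$, where $S$ is the centered Gaussian linear functional with $\operatorname{Var}S(x)=\E\ip{E_1}{F_x(Y_0)}^2$.
\end{lemma}

\begin{proof}
Let $S_T(x)=T^{-1/2}\sum_t\ip{E_t}{F_x(Y_{t-1})}$. Stationary ergodic square-integrable martingale differences satisfy the central limit theorem (Billingsley, 1961), so $S_T\xrightarrow{d}S$.

By Proposition \ref{prop}, Corollary \ref{cor} and Lemma \ref{l2}, each pair visited by the algorithm, before or after normalization, equals $(A,B)+\wh x/\sqrt T$ with $\wh x=O_p(1)$. By the ergodic theorem, the derivative of $\ell$ at such a pair in a direction $z$ is
\[2\sqrt T\,\{h(\wh x,z)-S_T(z)+o_p(1)\}.\]
So each set of normal equations agrees up to $o_p(1)$ with the corresponding one for $J$, with $S=S_T$. The constraint on $\wh A_0$ gives $\sqrt T\ip{\wh A_0-A}{A}=o_p(1)$, and the derivative of the normalization at $A$ is the projection orthogonal to $A$. By induction, the $i$th scaled error is $L_iS_T+o_p(1)$.
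\end{proof}

\begin{proof}[Proof of part (a)]
The function $F_x$ vanishes for $x=(A,-B)$, which spans a complement of $\cX$. Also $\operatorname{Var}S(x)\ge\sigma h(x,x)>0$ for nonzero $x\in\cX$. Hence $S=h(X,\cdot)$ for a nondegenerate Gaussian vector $X$ in $\cX$. The matrix $V_{i-1}$ is a linear function of $X$, and by (\ref{fix}) this function takes the value $B\ne0$ at $(0,B)$. So $V_{i-1}\ne0$ almost surely. Since $T\eta\xrightarrow{d}\|V_{i-1}\|_F^2$, we get $1/T=O_p(\eta)$, and Theorem \ref{main} gives (\ref{claim}).
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{The conditions.} Consider model (\ref{ex}). By (\ref{exid}), $Y_t=E_t+AE_{t-1}B'$ is $1$-dependent. The entries of $E_t$ and $Y_t$ are Gaussian with variances $3/2$ and $7/4$, so their tails are at most $e^{-s^2/4}\le e^{1-s}$. This gives A1 and A2. Conditions A3, A6 and A9, with $\sigma=1$, are immediate, and A5 holds for large $T$. Condition A4 follows from
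\[\Omega:=\E Q_tQ_t'=qI_q\otimes(\tfrac12uu'+\tfrac38vv'),\qquad \E R_t'R_t=2qI_q .\]
The matrix $\E(R_t\otimes Q_t)$ represents the map
\[W\mapsto\E Q_tWR_t'=\{MBWM'+\tr(BW)I_q\}\otimes uv' .\]
The image has squared norm $q^2\|BW\|_F^2+3q\tr(BW)^2$, which lies between $q^2\|W\|_F^2/4$ and $q^2\|W\|_F^2$. This gives A8.

Here $\|A\|_F^2=q$ and $\|B\|_F^2=q/4$. The Hessian condition in Proposition 1 of JSLG is $h(x,x)+\ip UA^2\ge c\|x\|^2$ for all $x$. Write $U=U_\perp+sA$ with $\ip{U_\perp}{A}=0$, so that $F_x=F_{(U_\perp,V+sB)}$. By (\ref{hpos}), the left side is at least
\[\tfrac q4\big(\|U_\perp\|_F^2+\|V+sB\|_F^2\big)+q^2s^2\ge\tfrac12\|x\|^2 .\]

\emph{The limit for fixed $q$.} Since $A'P=0$,
\[\operatorname{Var}S(x)=\E\ip{P}{UY_0B'}^2+h(x,x).\]
The matrix $Y_0$ is the sum of two independent parts. The first is distributed as $Y^*=g_0P+g_1APB'$. The second, $Z_0+AZ_{-1}B'$, has covariance at most $2I$. Also $\|P\|_2^2=q$ and $h(x,x)\le4q\|x\|^2$. We may therefore write $S=S_1+S_2$, with independent centered Gaussian terms such that
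\[S_1(x)=\ip{U}{PB(Y^*)'},\qquad \operatorname{Var}S_2(x)\le Cq\|x\|^2 .\]

By (\ref{exid}),
\[U^*:=PB(Y^*)'\Omega^{-1}=g_0D\otimes uu'+\tfrac23g_1I_q\otimes uv' .\]
This matrix is tridiagonal and satisfies $A'U^*=0$. Hence $x^*=(U^*,0)$ lies in $\cX$, and $h(x^*,x)=\ip{U}{U^*\Omega}=S_1(x)$. By (\ref{fix}), $L_iS_1=(U^*,0)$ for every $i$, and $\|U^*\|_F^2=q(g_0^2+\frac49g_1^2)$.

We have $h(x,x)\le4q\|x\|^2$ everywhere, and $h(x,x)\ge q\|x\|^2/4$ on the subspaces in (\ref{hpos}). By induction, $L_i$ has operator norm at most $C_i/q$, where $C_i$ depends only on $i$. For $i\ge1$ its rank is at most $\dim(\cB_1\times\cB_2)\le9q$. Consequently
\[\E\|L_iS_2\|^2\le9q\,(C_i/q)^2\,Cq=O(1).\]
Thus, for fixed $i>1$ and $q\to\infty$,
\begin{equation}\label{lim}
\|V_{i-1}\|_F^2=O_p(1),\qquad \|U_i\|_F^2/q\xrightarrow{d}g_0^2+\tfrac49g_1^2 .
\end{equation}

\emph{Making $A$ nonsingular.} Replace $A$ by $A+\theta I$ with $0<\theta\le1/10$. This matrix is nonsingular and has positive trace, and its $k$th power has norm at most $\theta^k+k\theta^{k-1}\le2^{-k}$ for $k\ge2$. For fixed $q$, all the moments above and the joint law of $(U_i,V_{i-1})$ are continuous in $\theta$. So (\ref{lim}) and the moment conditions persist, with slightly relaxed constants, if $\theta=\theta_q$ is small enough.

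To check mixing, recall that the maximal correlation between two jointly Gaussian families is the largest correlation between their linear combinations (Kolmogorov and Rozanov, 1960). With the Markov property, this gives $\alpha(k)\le\|\Psi^k\|_2/4$, where $\Psi=\Gamma^{-1/2}(B\otimes A)\Gamma^{1/2}$ and $\|\Psi\|_2\le1$. At $\theta=0$ we have $\Psi^2=0$. Hence $\|\Psi^2\|_2\le1/4$ for small $\theta$, and then $\alpha(k)\le2^{-k}$.

\emph{Choosing $T$.} By Lemma \ref{l3}, we can take $T=T_q\ge q^4$ so large that the law of $\sqrt T(\wh A^{(i)}-A,\wh B^{(i-1)}-B)$ is within Prokhorov distance $1/q$ of that of $(U_i,V_{i-1})$. Then (\ref{lim}) gives the claim. Since $\tr A>0$, we can also take $T_q$ so large that the trace rule of JSLG selects the same signs as ours with probability at least $1-1/q$.
\end{proof}

\end{document}
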